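# Linear versus linear fractional objectives: exponential gaps for the simplex method on the same polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the simplex method can be fast for every linear objective on a polytope and yet slow for a ratio. There are systems of $m$ inequalities in three variables on which every improving pivot rule solves every linear program in $O(\log m)$ pivots, while for one ratio and one starting vertex every such rule needs $m/2-O(\log m)$ pivots. There are systems of $2n$ inequalities in $n$ variables on which every linear program takes at most $2n$ pivots, while one ratio takes $2^n-1$ pivots from the origin under Dantzig's rule. A second such family gives at least $2^{n/4}-1$ pivots under the greatest improvement rule. For certain assignment polytopes we obtain an exponential gap between the longest monotone edge paths.

*Keywords:* Linear fractional programming; Simplex method; Monotone paths; Assignment problem; Lower bounds

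## 1. Introduction

The classical pivot rules of the simplex method for linear programming (LP) take exponentially many pivots in the worst case [10,12]. On some structured feasible regions, however, the method is fast whatever the linear objective and whatever the pivot rule [2,9].

Martos [14] and Swarup [15] adapted the method to the linear fractional program

$$\text{LFP: Minimize } f(x)=\frac{cx+c_0}{dx+d_0}\quad\text{subject to } x\in P,$$

where $P$ is a polytope on which the denominator is positive. At a vertex of value $\lambda$, their method uses the reduced costs of the linear function $(c-\lambda d)x$. An edge at that vertex improves $f$ exactly when it improves this linear function. A *pivot rule* will always mean a rule that selects an entering variable whose reduced cost has the improving sign.

Kabadi and Punnen [11] observed that the method cannot have better complexity for LFP than for LP. They then gave a strongly polynomial bound for the linear fractional assignment problem (LFAP), in which $P$ is the perfect matching polytope of a bipartite graph. Their argument extends to other problems with 0–1 vertices, provided that the rule resolves degeneracy in polynomial time and that each non-degenerate pivot closes an inverse polynomial fraction of the linear optimality gap.

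This raises the opposite question. *If the simplex method is fast on $P$ for all linear objectives, how much slower can it be on the same $P$ for a ratio?*

The Charnes–Cooper transformation [4] turns an LFP into an LP, and Wagner and Yuan [17] showed that the two simplex methods correspond. The worst cases over all polytopes therefore agree. But the transformation replaces $P$ by a projective image, so it does not settle the question for a given $P$.

Call an edge path *monotone* if the objective strictly improves at each step. Let $L(P)$ be the largest number of edges in a monotone path on $P$, over all *linear* objectives. A system of inequalities in $n$ variables is *non-degenerate* if exactly $n$ of them are tight at each vertex. For such a system, pivots correspond to improving edges. Thus $L(P)$ bounds the number of pivots for every linear objective, every pivot rule and every starting vertex.

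The closest earlier work is geometric. Dumitrescu et al. [8] constructed 3-polytopes for which $L(P)$ is polylogarithmic in the number of vertices. Todd [16] used a projective transformation to disprove the monotone Hirsch conjecture, and Lagarias et al. [13] noted that the size of the largest planar shadow is not a projective invariant. We have not found an earlier separation between one ratio and all linear objectives on the same polytope.

We give three separations. In Section 2 we construct 3-polytopes with $m$ facets and $L(P)=O(\log m)$, on which one ratio requires $m/2-O(\log m)$ pivots from a given vertex under *every* pivot rule. This is exponential in $L(P)$, although linear in $m$. In Section 3 we obtain gaps that are exponential in the number of constraints, for Dantzig's rule, Bland's rule and the greatest improvement rule. Section 4 gives an exponential gap for the longest monotone edge paths of LFAP. In Section 5 we show that the gap of Section 2 is the largest possible for simple 3-polytopes, up to a constant in the exponent, and that it disappears if the ratio is allowed to worsen along the way.

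## 2. A lower bound for every pivot rule

We use a hierarchy of coarser and coarser layers, as is common in constructions of polytopes with small shadows or short monotone paths [5,8]. Here the finest layer lies on a cone. A linear function can be nearly constant only along a few groups of rays of this cone, whereas our ratio is constant along every ray.

Fix an integer $k\ge1$, and let $N=2^{k+1}$ and $T=2^{2k+1}$. For $-k\le j\le k$, let $S_j$ be the set of multiples of $2^{|j|+1}$ in $[0,N]$. For $-k-1\le j\le k$, let $w_j=2^{\min\{|j|,|j+1|\}}$. Define integers $a_j,b_j$ by $a_0=b_0=0$ and

$$b_{j+1}-b_j=16w_j^2,\qquad a_{j+1}-a_j=16w_j^2\,2^{j+k+1}\qquad(-k\le j<k).$$

For $s\in S_j$, put $\ell_{j,s}(x,t)=2sx+(b_j-s^2)t-a_j$. Let $P_k$ be the set of $(x,t,y)\in\mathbb R^3$ satisfying

$$0\le x\le Nt,\qquad 1\le t\le T,\qquad y\le Y,\qquad y\ge \ell_{j,s}(x,t)\ \text{ for all } j,s. \tag{1}$$

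Here $Y$ is one more than the maximum of the functions $\ell_{j,s}$ over the trapezoid given by the first four inequalities. The coefficients are integers with $O(k)$ bits. Since $|S_j|=2^{k-|j|}+1$, the number of inequalities is

$$m=3\cdot2^k+2k+4 .$$

We first determine which inequalities are tight at each point. Write $z=x/t$ and $q_j(z)=\min\{(z-s)^2:s\in S_j\}$. Then $\ell_{j,s}=t\,(z^2-(z-s)^2+b_j)-a_j$, so

$$g_j:=\max_{s\in S_j}\ell_{j,s}=t\,\bigl(z^2-q_j(z)+b_j\bigr)-a_j. \tag{2}$$

Let $-k\le j<k$ and $w=w_j$. One of the grids $S_j,S_{j+1}$ has spacing $2w$ and the other has spacing $4w$. If $u\in[0,2w]$ is the distance from $z$ to the coarser grid, then

$$q_{\rm coarse}(z)-q_{\rm fine}(z)=4w\max\{0,u-w\}\in[0,4w^2]. \tag{3}$$

By (2), $g_{j+1}-g_j$ has the sign of $t-\theta_j(z)$, where

$$\theta_j(z)=2^{j+k+1}\,\frac{16w^2}{16w^2+q_j(z)-q_{j+1}(z)}. \tag{4}$$

The fraction in (4) lies in $[4/5,4/3]$. Setting $\theta_{-k-1}=1$ and $\theta_k=T$, we therefore have $\theta_{-k-1}<\theta_{-k}<\dots<\theta_k$.

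Hence $g_j$ is the largest of the functions (2) exactly when $\theta_{j-1}(z)\le t\le\theta_j(z)$. Call the corresponding part of the lower surface of $P_k$ *band $j$*. The inequality $y\ge\ell_{j,s}$ is tight exactly at the points of band $j$ with $|z-s|\le2^{|j|}$. Call the curve $t=\theta_j(z)$ on the lower surface *row $j$*. There are $2k+2$ rows.

**Lemma 1.** *System (1) is non-degenerate. It has four top vertices, with $y=Y$. The other vertices lie in the rows, and those of row $j$ are at $z=0$, at $z=N$, and at the multiples of $w_j$ not divisible by $4w_j$. An edge with no top endpoint either joins consecutive vertices of a row or is a* rung*, that is, a segment of constant $z$ crossing one band. Moreover:*

*(a) A path within row $j$ along which $t$ is weakly monotone has at most four vertices, and their values of $z$ differ by at most $4w_j$.*

*(b) Let $v$ be a vertex of row $j$. On any rung or row edge at $v$ along which $t$ is not constant, the slope $\zeta=dx/dt$ satisfies*

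$$|\zeta-z(v)|\le5w_j,\qquad \left|\frac{dy}{dt}-\zeta^2\right|\le71w_j^2 .$$

**Proof.** Two inequalities of band $i$ are tight together exactly at the points of that band where $z$ is an odd multiple of $2^{|i|}$. For two consecutive bands these sets of values of $z$ are disjoint, and they do not contain $0$ or $N$. So no point has more than three tight inequalities. The points with three are the stated vertices, and the points with two form the stated edges and the edges at the top vertices.

Write $w=w_j$. The two outermost rows have three vertices each and constant $t$, so (a) holds for them. In any other row, (3) and (4) show that $t$ has a strict local extremum at every $z\equiv2w\pmod{4w}$. Such a vertex cannot be an interior vertex of the path. This proves (a).

On a rung, $\zeta=z(v)$. A row edge with non-constant $t$ lies on $\ell_{j,s}=\ell_{j+1,s'}$ with $|s'-s|=2w$, and both its ends have $|z-(s+s')/2|\le w$. Its slope is

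$$\zeta=\frac{s+s'}2-\frac{8w^2}{s'-s}=\frac{s+s'}2\pm4w .$$

This gives the first bound in (b).

For the second, the edge lies on a facet $y=\ell_{i,s}$ with $i\in\{j,j+1\}$, and so $dy/dt=\zeta^2-(\zeta-s)^2+b_i$. Since $|z(v)-s|\le2^{|i|}\le2w$, we have $(\zeta-s)^2\le49w^2$. Also $|b_i|\le\frac{16}3\,4^{|i|}\le22w^2$. ■

Now fix a non-zero linear objective $\varphi=\alpha x+\beta t+\gamma y$, and let $p(\zeta)=\gamma\zeta^2+\alpha\zeta+\beta$. Let $Z$ be the set of real parts of the complex roots of $p$, so that $|Z|\le2$. For a vertex $v$ of row $j$, put $w(v)=w_j$, and let $\delta(v)$ be the distance from $z(v)$ to $Z$ (infinite if $Z$ is empty). Call $v$ *near* if $\delta(v)\le14w(v)$, and *far* otherwise.

**Lemma 2.** *If $v$ is far, then $p$ has a constant non-zero sign within distance $5w(v)$ of $z(v)$. On every rung or row edge at $v$ with non-constant $t$, the derivative $d\varphi/dt$ has this sign.*

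**Proof.** Write $w=w(v)$. If $|\zeta-z(v)|\le5w$, then $\zeta$ is at distance more than $9w$ from each root of $p$. This proves the first statement.

By Lemma 1(b), the slope $\zeta$ of the edge lies in this range and $|d\varphi/dt-p(\zeta)|\le71|\gamma|w^2$. If $\gamma=0$, we are done. Otherwise, factoring $p$ gives $|p(\zeta)|>81|\gamma|w^2$. ■

**Lemma 3.** $L(P_k)=O(k)$.

**Proof.** A monotone path visits each top vertex at most once. It therefore suffices to bound the length of a $\varphi$-decreasing path $\Pi$ that avoids the top vertices.

Call the rungs of band $0$ *central*. Since $a_0=0$, equation (2) shows that $\varphi$ is a constant multiple of $t$ on each central rung. If $\Pi$ traverses such a rung with $t$ increasing, then $\varphi<0$ on it. If it does so with $t$ decreasing, then $\varphi>0$ on it. So no traversal of the second kind can follow one of the first kind.

The central rungs are the only edges between the rows $j\le-1$ and the rows $j\ge0$, so successive traversals alternate in direction. Hence $\Pi$ uses at most two central rungs.

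Delete the near vertices from $\Pi$, and call the remaining subpaths *runs*. Along a rung or row edge at $v$, the value of $z$ changes by at most $2w(v)$. By Lemma 2, the sign of $p(z)$ is therefore constant on a run, and $t$ is weakly monotone along the run. Thus a run visits consecutive rows in order, and by Lemma 1(a) it has at most four vertices in each. At most four runs contain an end of $\Pi$ or a central rung. Together these have at most $16$ vertices per row.

Consider any other run. It stays on one side of band $0$. Reading it from a suitable end $v_0$, the value of $w$ doubles at every rung. The vertex $v_0$ is adjacent on $\Pi$ to a near vertex $v'$, and $w(v')\le2w(v_0)$. Hence

$$\delta(v_0)\le14w(v')+2w(v_0)\le30w(v_0).$$

By Lemma 1(a), every vertex $v$ of the run then satisfies

$$\delta(v)\le30w(v_0)+4w(v)\left(1+\tfrac12+\tfrac14+\cdots\right)\le38w(v).$$

The near vertices also satisfy $\delta(v)\le38w(v)$. Since $z(v)$ is a multiple of $w(v)$ and $|Z|\le2$, each row has at most $2\cdot77=154$ vertices with this property. So $\Pi$ has at most $170(2k+2)$ vertices. ■

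We now minimize the ratio $f=y/t$ on $P_k$. By (2), on band $j$,

$$f=z^2-q_j(z)+b_j-\frac{a_j}{t}.$$

An edge that leaves row $0$ is a rung of band $0$ or of band $1$. On a rung of band $0$, $f$ is constant. On a rung of band $1$, $t$ increases as we leave row $0$, and so does $f$, because $a_1>0$. Hence a monotone path that starts in row $0$ stays there.

On row $0$ we have $f=\max\{2sz-s^2:s\in S_0\}$. This is zero for $0\le z\le1$ and strictly increasing for $z\ge1$. Zero is the optimal value, since $y\ge\ell_{0,0}=0$ on $P_k$.

Start at the vertex of row $0$ with $z=N$. At each step there is exactly one improving edge. The method visits the vertices at all $3N/4$ integers of $[1,N]$ that are not divisible by four. Since $3N/4=3\cdot2^{k-1}=m/2-k-2$, we arrive at the following result.

**Theorem 4.** *For every $k\ge1$, (1) is a non-degenerate system of $m=3\cdot2^k+2k+4$ inequalities in three variables with the following properties.*

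*(a) For every linear objective, pivot rule and starting vertex, the simplex method terminates in $O(\log m)$ pivots.*

*(b) For the problem of minimizing $y/t$, there is a starting vertex from which every pivot rule takes exactly $m/2-k-2$ pivots.*

## 3. Exponential bounds for classical rules

The number of pivots in Theorem 4(b) is only linear in the number of constraints. We now make it exponential, for specific rules. In this section and the next we maximize, which amounts to changing the sign of the numerator.

For an $n\times n$ matrix $M$ and a positive vector $b$, let

$$Q(M,b)=\{x\in\mathbb R^n:\ 0\le x\le b+Mx\},$$

with slack vector $s=b+Mx-x$. Suppose that $Q(M,b)$ is bounded and that $b+Mx>0$ on it. Then $x_j$ and $s_j$ cannot both vanish, so at each vertex exactly one of them does. The system is therefore non-degenerate.

Say that $x_j$ is *on* if $s_j=0$, and *off* otherwise. A vertex is determined by the set $S$ of indices that are on, and each of its $n$ edges switches one index.

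For a linear objective $cx$, let $\pi$ be the solution of

$$\pi_j=c_j+\sum_{i\in S}M_{ij}\pi_i\qquad(j=1,\dots,n), \tag{5}$$

which is unique because the basis matrix is non-singular. Substitution gives the identity

$$cx=\lambda+\sum_{j\notin S}\pi_jx_j-\sum_{j\in S}\pi_js_j, \tag{6}$$

where $\lambda=\sum_{i\in S}\pi_ib_i$ is the value of the vertex. So it is improving to switch $x_j$ on when $\pi_j>0$, and to switch it off when $\pi_j<0$.

The next lemma is the LP form of a theorem of Foniok et al. [9] on K-matrix complementarity problems. We include a short proof.

**Lemma 5.** *If $M\ge0$, $b>0$ and $Q(M,b)$ is bounded, then $L(Q(M,b))\le2n$.*

**Proof.** The spectral radius of $M$ is less than one. Otherwise a non-negative Perron eigenvector would be an unbounded feasible direction.

Let $y_i=\pi_i$ for $i\in S$ and $y_i=0$ otherwise, so that $\pi=c^{\mathsf T}+M^{\mathsf T}y$. Suppose an improving pivot switches index $j$, and let $E$ be the diagonal 0–1 matrix of the new set $S$. By (5), the change $\Delta$ in $y$ satisfies

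$$\Delta=EM^{\mathsf T}\Delta+|\pi_j|e_j .$$

Hence $\Delta=|\pi_j|\sum_{h\ge0}(EM^{\mathsf T})^he_j\ge0$, and no entry of $\pi$ decreases.

Once $x_j$ has been switched on, $\pi_j$ stays positive, so $x_j$ is never switched off again. Each index is therefore switched at most twice. ■

Negative entries of $M$ can create long monotone paths. If they are small, they can be moved into the denominator of the objective. This is the correspondence of [4,17], used in reverse.

**Lemma 6.** *Let $M$ be strictly triangular, $b>0$ and $C=Q(M,b)$. Let $\kappa\ge0$ be a row vector such that*

$$M+b\kappa\ge0\qquad\text{and}\qquad\kappa x\le\tfrac12\ \text{ for all }x\in C. \tag{7}$$

*Then $Q=Q(M+b\kappa,b)$ is bounded and $L(Q)\le2n$. For every $c$, the ratio $cx/(1+\kappa x)$ on $Q$ has the same feasible bases, objective values and reduced costs as the linear function $cx$ on $C$. Its denominator lies in $[1,2]$ on $Q$.*

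**Proof.** The set $C$ is bounded because $M$ is strictly triangular. On $C$ we have $b+Mx\ge(1-\kappa x)b>0$.

For $x\in C$, let $x'=x/(1-\kappa x)$. Then $1+\kappa x'=1/(1-\kappa x)\in[1,2]$, and the slack vector of $x'$ in $Q$ is

$$s'=(1+\kappa x')b+Mx'-x'=(1+\kappa x')s.$$

So $x'\in Q$. Conversely, if $x'\in Q$, then $x'/(1+\kappa x')$ belongs to $C$ and is mapped to $x'$. Thus the map is a bijection that preserves the tight inequalities. In particular $Q$ is bounded, and Lemma 5 applies.

We have $cx'/(1+\kappa x')=cx$, so the values agree. Multiplying (6) by $1+\kappa x'$ gives

$$(c-\lambda\kappa)x'=\lambda+\sum_{j\notin S}\pi_jx'_j-\sum_{j\in S}\pi_js'_j ,$$

so the reduced costs agree. ■

We first apply this to a Klee–Minty cube [12], in a form close to that of [6]. Let $\mu=8n$ and

$$b_i=\mu^i,\qquad M_{ij}=-2^{i-j+1}\ \ (j<i),\qquad c_j=2^{n-j},\qquad\kappa_j=4\mu^{-j-1},$$

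with $M_{ij}=0$ for $j\ge i$. For $j<i$ we have $b_i\kappa_j=4\mu^{i-j-1}\ge2^{i-j+1}$. On $C$ we have $x_j\le\mu^j$, so $\kappa x\le4n/\mu=1/2$. Hence (7) holds.

The pivot count is the usual one. Downward induction in (5) gives

$$\pi_j=(-1)^{|S\cap\{j+1,\dots,n\}|}\,2^{n-j}.$$

Let $\beta_j\in\{0,1\}$ be the parity of $|S\cap\{j,\dots,n\}|$. Switching $j$ is improving exactly when $\beta_j=0$, and it complements $\beta_1,\dots,\beta_j$.

Dantzig's rule selects the improving reduced cost of largest absolute value, and hence the smallest such $j$. So does Bland's rule for the order $x_1,s_1,x_2,s_2,\dots$. Each pivot therefore adds one to $\sum_j\beta_j2^{j-1}$. Lemma 6 now yields the following.

**Theorem 7.** *For every $n$ there is a non-degenerate system of $2n$ inequalities in $n$ variables, defining a polytope $Q$ with $L(Q)\le2n$, and a ratio on $Q$ for which Dantzig's rule takes $2^n-1$ pivots from the origin. The same holds for Bland's rule with a suitable order of the variables. The denominator lies in $[1,2]$, and all coefficients are rationals with $O(n\log(2n))$ bits.*

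These two rules depend on the scaling or the order of the variables. The *greatest improvement rule*, which moves to the best adjacent vertex, depends on neither. Exponential examples for this rule hide large gains behind small ones [7,10]. We use that idea in a cube designed to satisfy (7).

Let $n=4r$, $\varepsilon=1/(100r)$ and $\eta_i=\varepsilon^{2(r-i)+1}$. *Level $i$*, for $1\le i\le r$, has four variables $g_i^\sigma,u_i^\sigma$, where $\sigma\in\{+1,-1\}$. We call the $g_i^\sigma$ *gates*. With $g_{r+1}^{\pm}=0$, consider the LP

$$\text{Maximize }\ -\sum_{i=1}^r\varepsilon^i\sum_\sigma\bigl(2\sigma g_i^\sigma+u_i^\sigma\bigr)$$

subject to

$$0\le g_i^\sigma\le\eta_i+u_i^\sigma,\qquad 0\le u_i^\sigma\le1+4\varepsilon\,(g_{i+1}^+-g_{i+1}^-). \tag{8}$$

Order the variables by level, with the gates first within each level. Each upper bound then involves only later variables.

By downward induction on $i$, the upper bound of $u_i^\sigma$ lies in $[0.9,1.1]$ and that of $g_i^\sigma$ is at most $2$. Let $\kappa$ have the entry $4\varepsilon$ at each $g_i^-$ and zero elsewhere. The only negative entries of $M$ equal $-4\varepsilon$ and occur in rows with constant term $1$, so $M+b\kappa\ge0$. Also $\kappa x\le8\varepsilon r<1/2$. Hence (7) holds, and it suffices to count pivots on (8).

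A pivot does not change later variables. Its gain is therefore $|\pi_j|$ times the current upper bound of the switched variable. Let $U_i$ be the sum of $\pi(u_i^\sigma)$ over those $u_i^\sigma$ that are on, and let $U_0=0$. Equation (5) reads

$$\pi(g_i^\sigma)=\sigma\,(4\varepsilon U_{i-1}-2\varepsilon^i),\qquad
\pi(u_i^\sigma)=\begin{cases}\pi(g_i^\sigma)-\varepsilon^i&\text{if }g_i^\sigma\text{ is on},\\-\varepsilon^i&\text{otherwise.}\end{cases} \tag{9}$$

Suppose that $U_{i-1}\in\{0,\varepsilon^{i-1}\}$. Then one gate of level $i$ has $\pi=2\varepsilon^i$ and the other has $\pi=-2\varepsilon^i$. Call the first gate, and its sign, *favoured*. The favoured sign is $-1$ if $U_{i-1}=0$ and $+1$ otherwise.

Call level $i$ *settled* if, in addition, each $u_i^\sigma$ is on exactly when $g_i^\sigma$ is both favoured and on. For a settled level, put $\beta_i=1$ if the favoured gate is on, and $\beta_i=0$ otherwise. By (9), $U_i=\beta_i\varepsilon^i$, so $\beta_i$ determines the favoured sign of level $i+1$.

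The only improving pivots at a settled level switch the favoured gate on or the other gate off. In both cases the corresponding $u_i^\sigma$ is off, so the gain is

$$2\varepsilon^i\eta_i=2\varepsilon^{2r+1-i}. \tag{10}$$

This increases with $i$ and is at most $2\varepsilon^{r+1}$. Call a settled level *full* if its favoured gate is on and its other gate is off.

**Lemma 8.** *If levels $1,\dots,p-1$ are settled, then every improving pivot outside level $p$ gains less than $0.6\,\varepsilon^p$.*

**Proof.** For the earlier levels this follows from (10). At level $p$ we have $|\pi(g_p^\sigma)|=2\varepsilon^p$.

Suppose that $i>p$ and $|\pi(g_{i-1}^\sigma)|\le2\varepsilon^p$ for both signs. By (9), $|U_{i-1}|\le6\varepsilon^p$, and hence

$$|\pi(g_i^\sigma)|\le26\varepsilon^{p+1}\le2\varepsilon^p,\qquad|\pi(u_i^\sigma)|\le27\varepsilon^{p+1}.$$

By induction these bounds hold for all $i>p$. All upper bounds in (8) are at most $2$, so the gain is at most $54\varepsilon^{p+1}<0.6\,\varepsilon^p$. ■

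At the origin all levels are settled and all $\beta_i$ are zero. Consider any vertex at which all levels are settled and some $\beta_i$ is zero.

By (10), the rule switches a gate in the last level that is not full. Switching off a gate that is not favoured leaves all levels settled and all $\beta_i$ unchanged. So the rule eventually switches on the favoured gate of some level $i$, at a moment when levels $i+1,\dots,r$ are full.

The corresponding $u_i^\sigma$ now has $\pi=\varepsilon^i$, and switching it on gains at least $0.9\,\varepsilon^i$. Any other improving pivot at level $i$ has gain (10). By Lemma 8, the rule switches $u_i^\sigma$ on. Level $i$ is then settled with $\beta_i=1$, and the favoured sign of level $i+1$, if there is one, has been reversed.

Suppose inductively that levels $1,\dots,p-1$ are settled, and that level $p$ was full before its favoured sign was reversed. For the sign $\sigma$ that is no longer favoured, both $g_p^\sigma$ and $u_p^\sigma$ are on. The other two variables of the level are off.

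Let $u\ge0.9$ be the current value of $u_p^\sigma$. By (9), level $p$ has three improving pivots. Switching $u_p^\sigma$ off gains $3\varepsilon^pu$. Switching $g_p^\sigma$ off gains $2\varepsilon^p(u+\eta_p)$. Switching the favoured gate on gains $2\varepsilon^p\eta_p$.

The first gain is the largest, so by Lemma 8 the rule switches $u_p^\sigma$ off. Level $p$ becomes settled with $\beta_p=0$, which reverses the favoured sign of level $p+1$.

When this process ends, all levels are settled again. The bit $\beta_i$ has changed from $0$ to $1$, and all later bits have changed from $1$ to $0$. Thus the binary number $\beta_1\beta_2\cdots\beta_r$ has increased by one. Together with Lemma 6, this proves the following theorem.

**Theorem 9.** *For every $n$ divisible by four there is a non-degenerate system of $2n$ inequalities in $n$ variables, defining a polytope $Q$ with $L(Q)\le2n$, and a ratio on $Q$ for which the greatest improvement rule takes at least $2^{n/4}-1$ pivots from the origin, however ties are broken. The denominator lies in $[1,2]$, and all coefficients are rationals with $O(n\log n)$ bits.*

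## 4. Monotone paths of LFAP

An exponential gap also occurs for the assignment problem, if we compare longest monotone paths. Two perfect matchings are adjacent on the assignment polytope exactly when their symmetric difference is a single cycle [1].

**Theorem 10.** *For every $r\ge2$ there is a bipartite graph with $4r$ vertices on each side whose assignment polytope $P$ satisfies $L(P)\le4r+4$, while some instance of LFAP on it has a monotone path with $2^{r+1}-2$ edges.*

**Proof.** Start with a cycle $p_1q_1p_2q_2\cdots p_rq_r$, and put $p_{r+1}=p_1$. For each $i$, add a *detour* of three edges from $q_i$ to $p_{i+1}$, through two new vertices. Call the resulting bipartite graph $H$.

One perfect matching $X_*$ of $H$ consists of the edges $p_iq_i$ and the middle edges of the detours. Every other perfect matching uses no edge $p_iq_i$. For each $i$ it uses either the edge $q_ip_{i+1}$ and the middle edge of detour $i$, or the two outer edges of that detour.

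Denote these other matchings by $X_1,\dots,X_{2^r}$. Here $X_a$ uses the outer edges of the detours in the set $I$ for which $a=1+\sum_{i\in I}2^{i-1}$. The matching $X_*$ is adjacent to every $X_a$. Two of the $X_a$ are adjacent exactly when they differ at one index $i$.

Take two disjoint copies of $H$. Each step of an edge path changes the matching in one copy. For a linear objective, the value in that copy strictly improves, so the copy never returns to $X_*$ after leaving it. Each of the $r$ binary choices changes at most once before $X_*$ and at most once after it. Each copy therefore changes at most $2r+2$ times, and $L(P)\le4r+4$.

Now let $W=2^{r+1}$. In each copy, give cost $1$ to $q_1p_2$, cost $2$ to the first edge of detour $1$, and cost $2^{i-1}$ to the first edge of detour $i$ for $i\ge2$. Give weight $1$ to $p_1q_1$ and weight $W$ to the other two edges at $q_1$. All other costs and weights are zero.

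Then $X_*$ has cost $0$ and weight $1$, and $X_a$ has cost $a$ and weight $W$. We maximize total cost divided by total weight. The sequence

$$(X_1,X_*),\ (X_1,X_2),\ (X_*,X_2),\ (X_3,X_2),\ (X_3,X_*),\ \dots,\ (X_*,X_{2^r})$$

is an edge path with $2(2^r-1)$ edges. It is monotone, because for $1\le a<2^r$ we have $2a+1<W$ and hence

$$\frac a{W+1}<\frac{2a+1}{2W}<\frac{a+1}{W+1}.\qquad■$$

Theorem 10 concerns edge paths only. The assignment constraints are degenerate, and we do not claim that a pivot rule follows this path. In particular, there is no conflict with the bound of [11].

## 5. Limits of the gaps

We finish with three elementary upper bounds. The two-stage procedure in part (c) is the parametric approach to LFP; see Wolf [18] and Cambini and Martein [3].

**Theorem 11.** *Let $f$ be a ratio with positive denominator on a polytope $P$, and let $L=L(P)$.*

*(a) Every $f$-monotone path has at most $2L$ edges if $P$ is a polygon, and fewer than $3\cdot2^L$ edges if $P$ is a simple 3-polytope.*

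*(b) If the edges of $P$ have $D$ distinct directions, then every $f$-monotone path has at most $(D+1)L$ edges.*

*(c) From any vertex, first minimize $dx$, breaking ties by minimizing $cx$. Then follow the parametric problem $\min\,(c-\lambda d)x$ as $\lambda$ increases. This visits a minimizer of $f$ within $2L$ edges, although the path need not be $f$-monotone.*

**Proof.** Every vertex is the unique optimum of some linear function, so the graph of $P$ has diameter at most $L$. A polygon therefore has at most $2L+1$ vertices, and a simple 3-polytope has at most $1+3(2^L-1)$. This proves (a).

For (b), take the values $ce/de$ over all edge directions $e$ with $de\ne0$. They divide the real line into at most $D+1$ half-open intervals. The steps of a monotone path that begin with $f$ in one such interval are consecutive. All of these steps improve $(c-\lambda'd)x$, where $\lambda'$ is any fixed interior point of the interval. So there are at most $L$ of them.

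For (c), project $P$ to the plane by $x\mapsto(dx+d_0,\,cx+c_0)$. Let $v_0,\dots,v_h$ be the vertices of the lower boundary of the image, from left to right. The ratio is minimized at one of them.

The first stage is monotone for $d+\epsilon c$ with $\epsilon>0$ small, and it ends over $v_0$. The second stage passes from a vertex over $v_i$ to a vertex over $v_{i+1}$ within the face over $[v_i,v_{i+1}]$, along edges that increase $dx$. Each stage is thus monotone for one linear function and has at most $L$ edges. ■

By part (a), three is the least dimension in which Theorem 4 can hold, and its gap is optimal for simple 3-polytopes up to a constant in the exponent. By part (c), the instance of Theorem 4 is solved in $O(\log m)$ pivots, and those of Theorems 7 and 9 in $O(n)$ pivots, once the ratio is allowed to worsen.

Finally, Kalai showed that on an $n$-dimensional polytope with $m$ facets, every vertex has a monotone path of length $m^{O(\log n)}$ to an optimum of any linear objective (see [19, Section 3.3]). By the Charnes–Cooper transformation, the same holds for ratios. So a lower bound valid for every pivot rule, as in Theorem 4, cannot also be exponential in the number of constraints.
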